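# SHARP GROWTH CONDITIONS IN ATTOUCH'S THEOREM FOR NONCONVEX FUNCTIONS, WITH AN APPLICATION TO SECOND-ORDER EPI-DIFFERENTIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch's theorem equates convergence of convex functions with convergence of their subdifferentials, given a normalization at one point. Poliquin extended it to functions on $\mathbb R^n$ whose subgradients satisfy $f(y)\ge f(x)+\langle u,y-x\rangle-\frac12r(\|u\|)\|y-x\|^2$ with $r$ of linear growth. We determine how fast a positive, continuous, nondecreasing $r$ may grow. For sequences whose level sets satisfy a uniform connectedness condition, the theorem holds in finite dimensions if and only if $\int^\infty r(s)^{-1/2}ds=\infty$. With Attouch–Wets convergence, it holds for such sequences in all Banach spaces if and only if $\int^\infty s\,r(s)^{-1}ds=\infty$. Sufficiency is proved for nonquadratic error terms as well. For linear growth, a local version holds in every Banach space without connectedness. We apply this to second-order Attouch–Wets derivatives of prox-regular, subdifferentially continuous functions.

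## 1. Introduction

When a minimization problem is approximated, one wants both the functions and the optimality conditions to converge. Both requirements concern convergence of sets, so we begin with that notion.

Let $U$ be an open subset of a real Banach space $X$. Open and closed balls are written $B(x,b)$ and $B[x,b]$, and products carry the maximum norm. For $\rho\ge1$ put
$$U_\rho=\{x\in U:\ \|x\|<\rho,\ \operatorname{dist}(x,X\setminus U)>1/\rho\}.$$
Let $Y$ be $\mathbb R$ or $X^*$. Sets $C_\nu\subset U\times Y$ *converge on $U$* to $C$ if, for every $\rho$ and $\varepsilon>0$, the following holds for all large $\nu$: each point of $C_\nu$ or $C$ lying in $U_\rho\times B[0,\rho]$ is within $\varepsilon$ of a point of the other set. For $U=X$ this is Attouch–Wets convergence. If $\dim X<\infty$ and $C$ is relatively closed, it is Painlevé–Kuratowski convergence in $U\times Y$.

All functions on $U$ are lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$. We write $f_\nu\to f$ on $U$ if the epigraphs converge on $U$. In finite dimensions this is ordinary epi-convergence. The symbol $\partial f$ denotes the Fréchet subdifferential.

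Attouch [1] proved that proper convex functions on a reflexive space Mosco converge exactly when the graphs of their subdifferentials converge and the values converge along one convergent sequence in these graphs. Convex versions in general Banach spaces are due to Attouch and Beer [2] for slice convergence, and to Penot [15] and Beer and Théra [3] for Attouch–Wets convergence. A finite-dimensional convex version using slopes is in [7].

Poliquin [16, Theorem 2.1] treated equi primal lower-nice functions on $\mathbb R^n$. These satisfy
$$f(y)\ge f(x)+\langle u,y-x\rangle-\tfrac12r(\|u\|)\|y-x\|^2\qquad(x,y\in U,\ u\in\partial f(x))\tag{1.1}$$
with $r(s)=\max\{T,s/\mu\}$. Levy, Poliquin and Thibault [13] obtained partial extensions for this class in Hilbert spaces, and Combari, Poliquin and Thibault [6] studied convexly composite functions in Banach spaces. Recently Ivanov, Konstantinov and Zlateva [11] showed that primal lower-nice functions on any Banach space are locally determined, up to a constant, by their subdifferentials.

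Coefficients that grow faster in $\|u\|$, notably quadratically, occur in the theory of $\varphi$-convex functions of Degiovanni, Marino and Tosques [9]. Passing from functions to subdifferentials under uniform inequalities of this kind is familiar; see [9, 19]. The difficulty lies in the opposite direction, which is our main concern.

That direction needs either localization or connectedness. On $\mathbb R$, let $f_\nu(0)=0$, $f_\nu(4)=(-1)^\nu$, and $f_\nu=+\infty$ elsewhere. Then (1.1) holds on $(-5,5)$ with $T=\mu=1$, and $\partial f_\nu$ does not depend on $\nu$, but $f_\nu$ does not epi-converge. Thus [16, Theorem 2.1(b)] must be read as a statement near the normalization point. For conclusions on all of $U$ we assume that the sequence is *equi-connected* (Definition 2.2).

For equi-connected sequences we find the exact range of the theorem. If $r$ is positive, continuous and nondecreasing, the necessary and sufficient condition is
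$$\int_1^\infty\frac{ds}{\sqrt{r(s)}}=\infty\quad\text{in finite dimensions},\qquad\int_1^\infty\frac{s\,ds}{r(s)}=\infty\quad\text{for all Banach spaces}.$$
So linear growth can be replaced by $s^2\log^\gamma s$ exactly for $\gamma\le2$ in the first case, and exactly for $\gamma\le1$ in the second. The second condition is already necessary in $\ell^2$.

Theorem 2.1 proves sufficiency for general error terms. As in [16], it constructs the limit function, and the limit of the graphs is not assumed to be a subdifferential. It also gives the local equivalence for equi primal lower-nice functions in every Banach space, without connectedness. Theorem 2.2 supplies the counterexamples. Theorem 2.3 is a one-way result in which the graph of a given subdifferential is only approximated pointwise.

Our application concerns the equivalence between twice epi-differentiability of $f$ and proto-differentiability of $\partial f$. In $\mathbb R^n$ it was proved for primal lower-nice functions in [16] and for prox-regular functions in [17]. Theorem 2.4 gives its Attouch–Wets form for prox-regular, subdifferentially continuous functions on any Banach space.

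In place of the quadratic conjugates of [16], we use finite chains of subgradients, as in Rockafellar's integration formula [18, §24]. The chains are built by discrete descent, in the tradition of [8]. Descent with control of the slope is also the method of [11], from which we take the conical penalty in Lemma 2.2. The main new step is Lemma 2.1. There the slope may become large, and the steep parts of the descent are afterwards replaced by shortcuts.

## 2. Main results

We use Ekeland's principle [10] in the following form. Let $g$ be lower semicontinuous and bounded below on a closed ball $D$, let $x\in D\cap\operatorname{dom}g$, and let $\gamma>0$. Then some $y\in D$ satisfies $g(y)+\gamma\|y-x\|\le g(x)$ and minimizes $g+\gamma\|\cdot-y\|$ on $D$. We call $y$ an *Ekeland point from $x$ with constant $\gamma$*.

A *modulus* is a continuous function $\omega:[0,\infty)^2\to[0,\infty)$, nondecreasing in each variable, with $\omega(s,0)=0$. Fix a modulus and put
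$$L(x,u;y)=\langle u,y-x\rangle-\omega(\|u\|,\|y-x\|)\,\|y-x\|.$$

**Definition 2.1.** A function $f$ is *$(\omega,N)$-nice* on an open set $W$ if the following hold.

(i) $f(y)\ge f(x)+L(x,u;y)$ whenever $x,y\in W$, $u\in\partial f(x)$ and $\|u\|\le N$.

(ii) If $\psi$ is convex and $N$-Lipschitz on $X$, and $f+\psi$ has a finite local minimum at $x\in W$, then $0\in\partial f(x)+\partial\psi(x)$.

It is *$\omega$-nice* if this holds for every $N$. A sequence $\{f_\nu\}$ is *equi $\omega$-nice* on $U$ if, for each $\rho$, $f_\nu$ is $(\omega,\rho)$-nice on $U_\rho$ for all large $\nu$.

Any sequence of $\omega$-nice functions on $U$ is equi $\omega$-nice. Passing to the limit in (i) shows that the subdifferential of an $\omega$-nice function has a relatively closed graph. Condition (ii) is automatic in the usual settings.

**Proposition 2.1.** *Suppose the inequality in* (i) *holds on $W$ for all Clarke subgradients of norm at most $N+1$. Then $f$ is $(\omega,N)$-nice on $W$. If $X$ is Asplund, Fréchet subgradients may be used instead. If $X$ is Hilbert, proximal subgradients may be used.*

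*Proof.* Fréchet subgradients are Clarke subgradients, which gives (i). At a local minimum $x$ of $f+\psi$, the sum rule [4, §2.9] gives a Clarke subgradient $u\in-\partial\psi(x)$. The assumed inequality shows that $u\in\partial f(x)$.

In the other two cases we use the fuzzy sum rule [14, Theorem 2.33], [5, §1.8]. At such a minimum it gives $x_k,x_k'\to x$ with $f(x_k)\to f(x)$, subgradients $u_k$ of $f$ at $x_k$ of the stated kind, and $w_k\in\partial\psi(x_k')$ with $\|u_k+w_k\|\to0$. A weak* cluster point $u$ of $\{u_k\}$ lies in $-\partial\psi(x)$ and satisfies the inequality in (i) with $\omega(N+1,\cdot)$. Hence $u\in\partial f(x)$, proving (ii).

It remains to prove (i) in the proximal case. Given $u\in\partial f(x)$, apply the same rule with $\psi=-u+\varepsilon\|\cdot-x\|$, and let $k\to\infty$ and $\varepsilon\to0$. □

In particular, the sequences of [16] are equi $\omega$-nice with $\omega(s,t)=\frac12\max\{T,s/\mu\}\,t$.

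**Definition 2.2.** A sequence $\{f_\nu\}$ is *equi-connected* on $U$ if for every $\rho$ there is $\rho'\ge\rho$ with the following property. For each $\eta>0$ there is $m\ge1$ such that, for all large $\nu$, any two points of $\{x\in U_\rho:f_\nu(x)\le\rho\}$ are the ends of a list $a_0,\dots,a_m$ in $\{x\in U_{\rho'}:f_\nu(x)\le\rho'\}$ with $\|a_{i+1}-a_i\|\le\eta$.

For example, this holds if $U$ is convex and the $f_\nu$ either have convex level sets or are uniformly bounded above on each $U_\rho$.

For $c,s>0$ define
$$\beta_c(s)=\max\{t\in[0,1]:t\,\omega(s,t)\le c\},\qquad\delta_c(s)=\max\{t\in[0,1]:\omega(s,t)\le cs\}.$$
Our two growth conditions are
$$\int_1^\infty\beta_c(s)\,ds=\infty\quad\text{for every }c>0,\tag{G1}$$
$$\int_1^\infty\delta_{1/32}(s)\,ds=\infty.\tag{G2}$$
Condition (G2) implies (G1). Indeed, if the nonincreasing function $\beta_c$ is integrable, then $s\beta_c(s)\to0$. For large $s$ this gives $\omega(s,\beta_c(s))=c/\beta_c(s)>s$, so $\delta_{1/32}(s)\le\beta_c(s)$.

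**Theorem 2.1.** *Let $\{f_\nu\}$ be equi $\omega$-nice on an open subset $U$ of a Banach space $X$.*

(a) *If $f_\nu\to f$ on $U$ and $f$ is proper, then $f$ is $\omega$-nice and $\operatorname{gph}\partial f_\nu\to\operatorname{gph}\partial f\ne\emptyset$ on $U$. Each $(x,u)\in\operatorname{gph}\partial f$ is a limit of pairs $(x_\nu,u_\nu)\in\operatorname{gph}\partial f_\nu$ with $f_\nu(x_\nu)\to f(x)$.*

(b) *Suppose that $\operatorname{gph}\partial f_\nu$ converges on $U$, and that some pairs $(x_\nu,u_\nu)\in\operatorname{gph}\partial f_\nu$ converge to $(\tilde x,\tilde u)\in U\times X^*$ with $f_\nu(x_\nu)\to\alpha\in\mathbb R$. Assume one of the following:*

- (b1) *$\dim X<\infty$,* (G1) *holds, $\{f_\nu\}$ is equi-connected, and $V=U$;*
- (b2) (G2) *holds, $\{f_\nu\}$ is equi-connected, and $V=U$;*
- (b3) *$V=B(\tilde x,d/2)$, where $d>0$, $B(\tilde x,18d)\subset U$, and $\omega(s,16d)\le s/32$ for all large $s$.*

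*Then there is an $\omega$-nice function $f$ on $V$ such that $f_\nu\to f$ and $\operatorname{gph}\partial f_\nu\to\operatorname{gph}\partial f$ on $V$. Moreover $f(\tilde x)=\alpha$ and $\tilde u\in\partial f(\tilde x)$.*

Case (b3) applies, with $d$ small, whenever $\omega(s,t)\le(1+s)\omega_0(t)$ and $\omega_0(t)\to0$ as $t\downarrow0$. This includes the primal lower-nice case. Note that (b3) implies (G2), so (G1) holds in all three cases.

We now prepare the proof. Suppose $f$ is $(\omega,2\Delta/b)$-nice on an open set containing $B[x,b]$, that $f(x)$ is finite, and that $f\ge f(x)-\Delta$ on this ball. An Ekeland point from $x$ with constant $2\Delta/b$, together with (ii), gives
$$(y,v)\in\operatorname{gph}\partial f,\qquad\|y-x\|\le b/2,\quad f(y)\le f(x),\quad\|v\|\le2\Delta/b.\tag{2.1}$$

A *chain* is a finite list $P=((x_i,u_i))_{i=0}^m$ in $X\times X^*$. Consecutive pairs form its *links*, of length $\|x_{i+1}-x_i\|$. Put
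$$I_-(P)=\sum_{i<m}L(x_i,u_i;x_{i+1}),\qquad I_+(P)=-\sum_{i<m}L(x_{i+1},u_{i+1};x_i).$$
The *gap* of $P$ is $I_+(P)-I_-(P)$. A link of length $t$ between $(x,u)$ and $(y,v)$ contributes
$$\langle v-u,y-x\rangle+t\,\omega(\|u\|,t)+t\,\omega(\|v\|,t).\tag{2.2}$$
Thus the gap is additive under concatenation and unchanged by reversal.

An *$(N,\varepsilon)$-chain of $f$ in $W$* is a chain in $\operatorname{gph}\partial f\cap(W\times B[0,N])$ with at most $N$ links and gap at most $\varepsilon$. If $f$ is $(\omega,N)$-nice on $W$, then every chain in this part of the graph satisfies
$$I_-(P)\le f(x_m)-f(x_0)\le I_+(P).\tag{2.3}$$
So a chain with small gap nearly determines the increment of $f$.

Let $\lambda_\varepsilon(s)=\max\{t\in[0,1]:2t(s+\omega(s,t))\le\varepsilon\}$. By (2.2), links of total length at most $\lambda_\varepsilon(s)$, whose subgradients have norm at most $s$, have total gap at most $\varepsilon$. Under (G1),
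$$\sum_{j\ge0}2^j\lambda_\varepsilon(2^js)=\infty\qquad(s,\varepsilon>0).\tag{2.4}$$
Otherwise the nonincreasing function $\lambda_\varepsilon$ would be integrable, so $s\lambda_\varepsilon(s)\to0$. Then $\lambda_\varepsilon(s)\,\omega(s,\lambda_\varepsilon(s))\to\varepsilon/2$, and $\beta_{\varepsilon/4}\le\lambda_\varepsilon$ for large $s$, contrary to (G1).

**Lemma 2.1.** *Assume* (G1). *Given $s,R,\Delta,\varepsilon>0$, put $\tau_j=2^js$. There is $N$, depending only on these numbers and $\omega$, with the following property.*

*Let $f$ be $(\omega,N)$-nice on $W=B(x,3\Delta/s)$, and let $u\in\partial f(x)$ with $\|u\|\le R$. Let $h$ be convex and $R$-Lipschitz, and suppose $F=f+h\ge F(x)-\Delta$ on $W$. Then there are pairs $(y_j,v_j)$, $j\ge0$, each joined to $(x,u)$ by an $(N,\varepsilon)$-chain of $f$ in $W$, such that*
$$\min_{w\in\partial h(y_j)}\|v_j+w\|\le\tau_j,\qquad\|y_j-x\|\le\Delta/s,\qquad\sum_j\tau_j\|y_j-x\|\le4\Delta.$$

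*Proof.* Put $\theta=\min\{1,\varepsilon/(8\Delta)\}$ and $s_k=(1+\theta)^ks$. Choose $k_0\ge1$ with $s_{k_0}\ge2R$. By (2.4) there is a finite set $J$ of indices, all satisfying $\tau_j\ge s_{k_0}$, such that
$$\sum_{j\in J}\tau_j\lambda_{\varepsilon/2}(4\tau_j)>4\Delta.\tag{2.5}$$
Choose $K$ with $s_K>\max_{j\in J}\tau_j$. Then choose $t\in(0,\Delta/s]$ with $\omega(s_K+R,t)\le\theta s/2$. Take
$$N\ge\max\{s_K+R,\ k_0+8\Delta/(st)\}.$$

*The descent.* We construct points $x_i$, subgradients $u_i\in\partial f(x_i)$ and $w_i\in\partial h(x_i)$, and levels $k_i\in\{0,\dots,K\}$ such that
$$\|u_i+w_i\|\le s_{k_i},\qquad F(x_{i+1})+s_{k_i-1}\|x_{i+1}-x_i\|\le F(x_i).\tag{2.6}$$
Start from $(x,u)$ at level $k_0$, with any $w_0\in\partial h(x)$, and stop on reaching level $0$. Each new point will be chosen in $B[x,2\Delta/s]$. By (2.6) and the lower bound on $F$, it then lies in $B[x,\Delta/s]$.

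If $k_i=K$, let $x_{i+1}$ be an Ekeland point of $F$ on $B[x,2\Delta/s]$, from $x_i$ with constant $s_{K-1}$. By (ii) we may take $k_{i+1}=K-1$.

Suppose $1\le k=k_i<K$. By (i) and the convexity of $h$,
$$F(y)\ge F(x_i)-(1+\theta/2)s_k\|y-x_i\|\qquad(y\in B[x_i,t]).\tag{2.7}$$
Consider the convex function
$$\psi(y)=(1-\theta)s_{k-1}\|y-x_i\|+(s_{k+1}-s_{k-1})\big(\|y-x_i\|-t/4\big)_+.$$
Let $x_{i+1}$ be an Ekeland point of $F+\psi$ on $B[x_i,t]$, from $x_i$ with constant $\theta s_{k-1}$. Write $l=\|x_{i+1}-x_i\|$. The second inequality in (2.6) holds. If $l=t$, then
$$F(x_i)-F(x_{i+1})\ge\tfrac14(s_{k-1}+3s_{k+1})t>(1+\theta/2)s_kt,$$
because $s_{k-1}>(1-\theta)s_k$. This contradicts (2.7), so $l<t$.

By (ii) and the convex sum rule, there are $u_{i+1}\in\partial f(x_{i+1})$, $w_{i+1}\in\partial h(x_{i+1})$ and $\zeta\in\partial\psi(x_{i+1})$ with
$$\|u_{i+1}+w_{i+1}+\zeta\|\le\theta s_{k-1}.$$
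If $l<t/4$, then $\|\zeta\|\le(1-\theta)s_{k-1}$, and we put $k_{i+1}=k-1$. Otherwise we use $\|\zeta\|\le s_{k+1}-\theta s_{k-1}$ and put $k_{i+1}=k+1$.

We estimate the gap of this link. Since $\langle\zeta,x_{i+1}-x_i\rangle\ge\psi(x_{i+1})\ge(1-\theta)s_{k-1}l$, we have
$$\langle u_{i+1}+w_{i+1},x_{i+1}-x_i\rangle\le-(1-2\theta)s_{k-1}l.$$
By (2.2) and the monotonicity of $\partial h$, the gap is at most
$$\big(s_k-(1-2\theta)s_{k-1}+\theta s\big)l\le4\theta s_{k-1}l\le4\theta\big(F(x_i)-F(x_{i+1})\big).\tag{2.8}$$

Each step that raises the level lowers $F$ by at least $st/4$. There are at most $4\Delta/(st)$ such steps. Hence the construction reaches level $0$ within $k_0+8\Delta/(st)\le N$ steps.

*The shortcuts.* Estimate (2.8) is unavailable for links starting at level $K$, so we remove them. Let $\ell_j$ be the total length of the links $(i,i+1)$ with $s_{k_i}>\tau_j$. By (2.6),
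$$\sum_j\tau_j\ell_j\le2\sum_is_{k_i}\|x_{i+1}-x_i\|\le4\Delta.\tag{2.9}$$
By (2.5), some $q\in J$ satisfies $\ell_q\le\lambda_{\varepsilon/2}(4\tau_q)$.

Replace each maximal run of consecutive links with $s_{k_i}>\tau_q$ by one link between its ends. Levels change by one at a time and $s_{k_0}\le\tau_q$. So the subgradients at these ends have norm at most $2\tau_q+R\le4\tau_q$, and the new links have total gap at most $\varepsilon/2$. Every other link starts below level $K$. By (2.8), those links have total gap at most $4\theta\Delta\le\varepsilon/2$. Both bounds also apply to every initial segment of the shortened chain.

Let $(y_j,v_j)$ be the first pair $(x_i,u_i)$ with $s_{k_i}\le\tau_j$. Its level is at most $k_0$, so it has not been removed. Finally $\|y_j-x\|\le\ell_j$, and (2.9) completes the proof. □

The next lemma uses a cone to force the descent to end at a prescribed point; compare [11, Lemma 23].

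**Lemma 2.2.** *Assume* (G1), *and let $\tau,d,\varepsilon>0$ with $\omega(4\tau,16d)\le\tau/4$. There is $N$ with the following property. If $f$ is $(\omega,N)$-nice on $B(z,16d)$, then any pairs $(x,u),(z,v)\in\operatorname{gph}\partial f$ with $\|u\|,\|v\|\le\tau$ and $\|x-z\|\le d$ are joined by an $(N,\varepsilon)$-chain of $f$ in that ball.*

*Proof.* Let $h=3\tau\|\cdot-z\|$ and $F=f+h$, and take $N\ge4\tau$. By (i),
$$f(y)\ge f(z)-\tfrac54\tau\|y-z\|\qquad(y\in B(z,16d)).\tag{2.10}$$
Thus $F\ge f(z)$ on the ball. Applying (i) at $(x,u)$ gives $F(x)\le f(z)+5\tau d$.

Apply Lemma 2.1 with $s=\tau$, $R=3\tau$ and $\Delta=5\tau d$, increasing $N$ accordingly. It joins $(x,u)$ to a pair $(y_0,v_0)$ with $\|v_0+w\|\le\tau$ for some $w\in\partial h(y_0)$. Then $\|v_0\|\le4\tau$ and $\langle v_0,z-y_0\rangle\ge2\tau\|z-y_0\|$. By (i),
$$f(z)\ge f(y_0)+\tfrac74\tau\|z-y_0\|.$$
Together with (2.10), this forces $y_0=z$. Append the link from $(z,v_0)$ to $(z,v)$, whose gap is zero. □

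The point of the next statement is that $\eta$ does not depend on $m$ or $R$.

**Proposition 2.2.** *Assume* (G2), *or assume* (G1) *and $\dim X<\infty$. Let $W$ be bounded and open, let $0<b\le1$, and let $\Delta,\varepsilon>0$. There is $\eta>0$ such that for all $m\ge1$ and $R>0$ there is $N$ with the following property.*

*Let $f$ be $(\omega,N)$-nice on $W$, and let $p_i=(x_i,u_i)\in\operatorname{gph}\partial f$, $0\le i\le m$, satisfy*
$$B(x_i,b)\subset W,\qquad f(x_i)\le\inf_Wf+\Delta,\qquad\|u_i\|\le R,\qquad\|x_{i+1}-x_i\|\le\eta.$$
*Then $p_0$ and $p_m$ are joined by an $(N,\varepsilon)$-chain of $f$ in $W$.*

*Proof.* Put $s=3\Delta/b$ and $\tau_j=2^js$. Let $d_j$ be the largest $d\le b/32$ with $\omega(4\tau_j,16d)\le\tau_j/4$.

Apply Lemma 2.1 to each $p_i$, with $h=0$ and an accuracy $\varepsilon'$ specified below. We obtain pairs $p_i^j=(y_i^j,v_i^j)$ with $\|v_i^j\|\le\tau_j$ and $B(y_i^j,16d_j)\subset W$.

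Suppose $c_j>0$ and $\sum\tau_jc_j=\infty$. Choose $j^*$ with $\sum_{j\le j^*}\tau_jc_j>16\Delta$, and set $\eta=\frac12\min_{j\le j^*}c_j$. For each $i<m$,
$$\sum_j\tau_j\big(\|y_i^j-x_i\|+\|y_{i+1}^j-x_{i+1}\|\big)\le8\Delta.$$
So the bracket is smaller than $c_j/2$ for some $j\le j^*$, and for that $j$,
$$\|y_i^j-y_{i+1}^j\|\le c_j.\tag{2.11}$$

*Case 1:* (G2) *holds.* For $\sigma\in[4\tau_j,8\tau_j]$ we have $16d_j\ge(b/2)\delta_{1/32}(\sigma)$. Hence $\sum\tau_jd_j=\infty$. Take $c_j=d_j$ and $\varepsilon'=\varepsilon/(3m)$. By (2.11) and Lemma 2.2, $p_i^j$ is joined to $p_{i+1}^j$ with gap at most $\varepsilon'$. Thus $p_i$ is joined to $p_{i+1}$ with gap at most $3\varepsilon'$. Concatenate these $m$ chains.

*Case 2:* (G1) *holds and $\dim X<\infty$.* Partition $W$ into finitely many cells of diameter at most $d_0$, say $Q$ cells. Take $\varepsilon'=\varepsilon/(6Q)$ and $c_j=\lambda_{\varepsilon'}(\tau_j)$, as (2.4) allows. By (2.11), the single link from $p_i^j$ to $p_{i+1}^j$ has gap at most $\varepsilon'$. So again $p_i$ is joined to $p_{i+1}$ with gap at most $3\varepsilon'$.

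Color $p_i$ by the cell containing $y_i^0$. By Lemma 2.2, two pairs of the same color are also joined with gap at most $3\varepsilon'$. Move from $p_0$ to the last pair of its color, then to the next pair, then to the last pair of that color, and so on. We reach $p_m$ in at most $2Q$ moves, with total gap at most $\varepsilon$.

In both cases $\eta$ is independent of $m$ and $R$. The lemmas are used a bounded number of times, with parameters from a finite set that does not depend on $f$ or the $p_i$. This gives $N$. □

*Proof of Theorem 2.1.* We start with two claims.

**Claim 1.** Under the hypotheses of (a) or (b), for each $\rho$ there is $M>0$ such that the following hold for large $\nu$: $f_\nu\ge-M$ on $U_\rho$, and $f_\nu(x)\le M$ whenever $x\in U_\rho$ and $\partial f_\nu(x)$ meets $B[0,\rho]$.

*Proof of Claim 1.* It suffices to find pairs in $\operatorname{gph}\partial f_\nu$ whose points lie in a fixed $U_{\rho_0}$ and whose subgradients and values are bounded. The lower bound then follows from (i) at these pairs. The upper bound follows from (i) at $x$, tested at their points.

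In (b) such pairs are given. In (a), take $z\in\operatorname{dom}f$ and a ball $B[z,2b]$, contained in some $U_{\rho_0}$, on which $f\ge f(z)-1$. Convergence gives $f_\nu\ge f(z)-2$ on $B[z,b]$ for large $\nu$. It also gives $z_\nu\to z$ with $f_\nu(z_\nu)\le f(z)+1$. Apply (2.1) on $B[z_\nu,b/2]$. This proves Claim 1.

The second claim is a uniform version of a standard use of Ekeland's principle; compare [12, Theorem 5.1].

**Claim 2.** Let $\psi$ be $\Lambda$-Lipschitz, let $0<(\Lambda+1)t\le\varepsilon\le1$, and put $\kappa=\varepsilon t/(8\Lambda+8)$. Let $g,g'$ be functions on $U\supset B(x,2t)$, with $g(x)$ finite and
$$g+\psi\ge g(x)+\psi(x)-\varepsilon t/4\quad\text{on }B(x,2t).$$
Suppose each point of either epigraph in $B(x,2t)\times[g(x)-1,g(x)+1]$ is within $\kappa$ of a point of the other. Then there is $y\in B(x,t)$ such that $|g'(y)-g(x)|\le\varepsilon$ and $g'+\psi+\varepsilon\|\cdot-y\|$ has a local minimum at $y$.

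*Proof of Claim 2.* Normalize $g(x)=\psi(x)=0$. We first show that $g'+\psi\ge-3\varepsilon t/8$ on $B[x,t]$. If this fails at $z$, then $a=\max\{g'(z),-1\}$ lies in $[-1,1]$ and $a+\psi(z)<-3\varepsilon t/8$. Approximating $(z,a)$ in $\operatorname{epi}g$ gives a point of $B(x,2t)$ where
$$g+\psi<-3\varepsilon t/8+(\Lambda+1)\kappa=-\varepsilon t/4,$$
a contradiction.

There is $x'\in B[x,\kappa]$ with $(g'+\psi)(x')\le\varepsilon t/8$. Let $y$ be an Ekeland point of $g'+\psi$ on $B[x,t]$, from $x'$ with constant $\varepsilon$. Then $\|y-x'\|\le t/2$, so $y$ is interior. Also $|g'(y)|\le3\varepsilon t/8+\Lambda t\le\varepsilon$. This proves Claim 2.

*Proof of part* (a). Let $\psi$ be convex and $\Lambda$-Lipschitz, with $0\in\partial(f+\psi)(x)$. For each $\varepsilon\in(0,1]$, Claim 2 applies to $g=f$ and $g'=f_\nu$, with $t$ small and $\nu$ large. By (ii) and a diagonal choice, we obtain $x_\nu\to x$, $u_\nu\in\partial f_\nu(x_\nu)$ and $w_\nu\in\partial\psi(x_\nu)$ with
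$$f_\nu(x_\nu)\to f(x),\qquad\|u_\nu+w_\nu\|\to0.$$
Let $u$ be a weak* cluster point of $\{u_\nu\}$. Then $-u\in\partial\psi(x)$.

For $y\in\operatorname{dom}f$, choose $y_\nu\to y$ with $\limsup f_\nu(y_\nu)\le f(y)$. Passing to the limit in (i) gives
$$f(y)\ge f(x)+\langle u,y-x\rangle-\omega(\Lambda,\|y-x\|)\|y-x\|.$$
Thus $u\in\partial f(x)$, and $f$ satisfies (ii).

Next take $\psi=-v$ with $v\in\partial f(x)$ and $\Lambda=\|v\|$. Then $u_\nu\to v$ in norm. This proves (i) for $f$, and also the last assertion of (a). The graph of $\partial f$ is nonempty by (2.1).

Now fix $\rho$ and $\varepsilon\in(0,1]$. Choose $t\in(0,1/(4\rho)]$ with $(\rho+1)t\le\varepsilon$ and $\omega(\rho,2t)\le\varepsilon/8$. Let $(g,g')$ be $(f,f_\nu)$ or $(f_\nu,f)$, and let $(x,u)\in\operatorname{gph}\partial g\cap(U_\rho\times B[0,\rho])$.

By Claim 1 and the approximation just proved, $|g(x)|$ is bounded independently of $(x,u)$ and of large $\nu$. Also $B(x,2t)\subset U_{2\rho}$. Hence, by (i), Claim 2 applies with $\psi=-u$ and $\Lambda=\rho$ for all large $\nu$, uniformly in $(x,u)$. By (ii), $\operatorname{gph}\partial g'$ contains a pair within $\varepsilon$ of $(x,u)$. This proves (a).

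*Proof of part* (b). We first join the normalization pairs to the rest of the graph.

**Claim 3.** Given $\rho$ and $\varepsilon>0$, there are $N$ and $\rho^*$ with the following property. For all large $\nu$ and all $x\in V_\rho$ with $f_\nu(x)\le\rho$, an $(N,\varepsilon)$-chain of $f_\nu$ in $U_{\rho^*}$ joins $(x_\nu,u_\nu)$ to a pair $(y,v)$ with $\|y-x\|\le\varepsilon$ and $f_\nu(y)\le f_\nu(x)$.

*Proof of Claim 3.* In case (b3), choose $\rho^*$ with $B(\tilde x,17d)\subset U_{\rho^*}$. Claim 1 and (2.1) give $(y,v)\in\operatorname{gph}\partial f_\nu$ with $\|y-x\|\le\min\{\varepsilon,d/4\}$ and $f_\nu(y)\le f_\nu(x)$. The norm of $v$ is bounded independently of $x$ and $\nu$. For large $\nu$ we have $\|x_\nu-\tilde x\|<d/4$, so $\|y-x_\nu\|\le d$. Apply Lemma 2.2 with $z=x_\nu$ and a fixed large $\tau$.

In cases (b1) and (b2), enlarge $\rho$ so that $x_\nu\in U_\rho$ and $f_\nu(x_\nu)\le\rho$ for large $\nu$. Take $\rho'$ from Definition 2.2. Put $\rho^*=4\rho'$, $W=U_{\rho^*}$, $b=1/\rho^*$ and $\Delta=\rho'+M$, where $-M$ is the lower bound on $W$ from Claim 1. Let $\eta$ be given by Proposition 2.2, and let $m$ correspond to $\eta/3$ in Definition 2.2.

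Join $a_0=x_\nu$ to $a_m=x$ as in that definition. Keep $(x_\nu,u_\nu)$ as the first pair. For $i\ge1$, use (2.1) to replace $a_i$ by a pair in $\operatorname{gph}\partial f_\nu$, moving the point by at most $\min\{\varepsilon,\eta/3,b\}$ and not increasing the value. The new points lie in $U_{2\rho'}$, so the balls of radius $b$ about them lie in $W$. Their subgradients have a bound $R$ independent of $x$ and $\nu$. Proposition 2.2 now proves Claim 3.

Let $P$ be a chain from Claim 3. The graphs converge on $U$. So if $\nu$ and $\nu'$ are large, we can approximate all pairs of $P$ by pairs of $\operatorname{gph}\partial f_{\nu'}$, to any prescribed accuracy and uniformly in $x$. Take $(x_{\nu'},u_{\nu'})$ as the first pair. Call the resulting chain $P'$ and its last point $y'$.

The function $I_+$ is uniformly continuous on bounded sets of chains with a given number of links. We may therefore arrange that $I_+(P')\le I_+(P)+\varepsilon$ and $\|y'-y\|\le\varepsilon$. By (2.3),
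$$f_{\nu'}(y')-f_{\nu'}(x_{\nu'})\le I_+(P')\le I_-(P)+2\varepsilon\le f_\nu(x)-f_\nu(x_\nu)+2\varepsilon.$$
Since $f_\nu(x_\nu)$ converges, we obtain a Cauchy property. For every $\rho$ and $\varepsilon$ there is $\nu(\rho,\varepsilon)$ such that, for $\nu,\nu'\ge\nu(\rho,\varepsilon)$,
$$\operatorname{epi}f_\nu\cap(V_\rho\times[-\rho,\rho])\subset\operatorname{epi}f_{\nu'}+B[0,\varepsilon].\tag{2.12}$$

Let $E$ be the set of cluster points in $V\times\mathbb R$ of sequences chosen from $\operatorname{epi}f_\nu$. It is the epigraph of a lower semicontinuous function $f$ on $V$. Claim 1 gives $f>-\infty$, and clearly $f(\tilde x)\le\alpha$.

By (2.12), applied with $2\rho$, all points of $E\cap(V_\rho\times[-\rho,\rho])$ are uniformly close to $\operatorname{epi}f_\nu$ for large $\nu$.

Conversely, let $\varepsilon\le1/(2\rho)$ and $\nu_1\ge\nu(2\rho,\varepsilon/2)$. Choose $\nu_1<\nu_2<\cdots$ with $\nu_j\ge\nu(2\rho,2^{-j}\varepsilon)$. Start from any point of $\operatorname{epi}f_{\nu_1}\cap(V_\rho\times[-\rho,\rho])$. Then (2.12) gives successive points of $\operatorname{epi}f_{\nu_j}$, the $j$th step having length at most $2^{-j}\varepsilon$. They stay in $V_{2\rho}\times[-2\rho,2\rho]$. By completeness they converge to a point of $E$ within $\varepsilon$ of the starting point. Thus $f_\nu\to f$ on $V$.

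Part (a), applied on $V$, shows that $f$ is $\omega$-nice and identifies the limit of the graphs. Passing to the limit in (i) at $(x_\nu,u_\nu)$ gives $f(y)\ge\alpha+L(\tilde x,\tilde u;y)$ on $V$. Hence $f(\tilde x)=\alpha$ and $\tilde u\in\partial f(\tilde x)$. □

We turn to the necessity of the growth conditions. Call two distinct $\omega$-nice functions $f_0,f_1$ on $U$ a *bad pair* if they have the same subdifferential, they agree at a point where it is nonempty, and the sequence $f_0,f_1,f_0,f_1,\dots$ is equi-connected. This sequence satisfies the convergence and normalization hypotheses of Theorem 2.1(b), but it does not converge on $U$.

**Theorem 2.2.** (a) *If each $\omega(s,\cdot)$ is concave and* (G1) *fails, there is a bad pair on an open interval of $\mathbb R$.*

(b) *If $\int_1^\infty\delta_6(s)\,ds<\infty$, there is a bad pair on a convex open subset of $\ell^2$.*

*Proof.* Both examples use the same profile.

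**Claim.** Let $\gamma>0$ be integrable on $[1,\infty)$, and let $c>0$. There are $a\in(0,1]$ and a decreasing $C^1$ function $p:(0,a]\to[2,\infty)$, with $p(0+)=\infty$, such that
$$\Phi(\xi):=\int_0^\xi p\le c/8,\qquad|p'(\xi)|\le c/\xi^2\qquad(0<\xi\le a).$$
Moreover, for each $s\ge p(\xi)$, some $\sigma\in[s/2,s]$ satisfies $\gamma(\sigma)\le\xi/2$.

*Proof of Claim.* Set
$$Z(s)=25\int_1^\infty\gamma(\sigma)e^{-s/\sigma}\,\frac{d\sigma}\sigma.$$
This function is positive, smooth and integrable on $(0,\infty)$, with $Z'<0$. The Cauchy–Schwarz inequality gives $Z(s)^2\le|Z'(s)|\int_s^\infty Z$. Let $p=Z^{-1}$. For $s=p(\xi)$,
$$\xi^2|p'(\xi)|\le\int_s^\infty Z,\qquad\Phi(\xi)=sZ(s)+\int_s^\infty Z.$$
Both right sides tend to $0$ with $\xi$, so any small $a$ gives the two bounds.

For $s\ge2$ we have $Z(s)\ge25e^{-2}\log2\cdot\inf_{[s/2,s]}\gamma$, and $25e^{-2}\log2>2$. Since $Z(s)\le\xi$ for $s\ge p(\xi)$, the Claim follows.

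(a) Choose $c$ with $\beta_c$ integrable, and apply the Claim to $\gamma=\beta_c$. On $U=(-a,a)$ put
$$f_0(x)=\operatorname{sign}(x)\,\Phi(|x|),\qquad f_1=f_0+\tfrac c4\mathbf 1_{(0,a)}.$$
Both are lower semicontinuous and have oscillation at most $c/2$. Both have derivative $p(|x|)$ at $x\ne0$. Neither has a subgradient at $0$, since $f_i(y)/|y|\to-\infty$ as $y\uparrow0$.

Let $x\ne0$, $s=p(|x|)$ and $t_0=|x|/2$. The Claim and the monotonicity of $\beta_c$ give $\beta_c(s)\le t_0<1$. Hence $t_0\,\omega(s,t_0)\ge c$. By concavity and monotonicity of $\omega(s,\cdot)$,
$$t\,\omega(s,t)\ge c\min\{t/t_0,(t/t_0)^2\}.$$

Put $t=|y-x|$ and $D=f_i(y)-f_i(x)-s(y-x)$. If $t\ge t_0$, then $D\ge-c/2-st\ge-ct/t_0$, because $st_0\le\Phi(|x|)\le c/8$. If $t\le t_0$, then $|f_i''|\le c/t_0^2$ between $x$ and $y$, so $D\ge-c(t/t_0)^2$.

Thus (i) holds, and Proposition 2.1 gives (ii). The functions agree on $(-a,0)$ and are bounded, so they form a bad pair.

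(b) Apply the Claim to $\gamma=\delta_6$ and $c=1$. Index an orthonormal basis of $\ell^2$ as $e$ and $e_q$, $q\in\mathbb Q\cap[0,1]$. Let $U=\{x:\|x-\langle x,e\rangle e\|<a\}$.

Let $S$ be the union of the segment $[0,1]e$ and the branches $\{qe+\xi e_q:0<\xi<a\}$. It is closed in $U$. For $i=0,1$ define
$$f_i(te)=it,\qquad f_i(qe+\xi e_q)=iq-\Phi(\xi),\qquad f_i=+\infty\ \text{ off }S.$$
These functions are continuous on $S$, hence lower semicontinuous on $U$.

There is no subgradient at a point $te$ of the segment. To see this, approach it by points $qe+\xi e_q$ with $|q-t|\le\xi$, and use $\Phi(\xi)/\xi\to\infty$. Near a branch point $x=qe+\xi e_q$, the set $S$ coincides with that branch. Therefore
$$\partial f_0(x)=\partial f_1(x)=\{u:\langle u,e_q\rangle=-p(\xi)\}.$$

Take such a $u$ and put $s=\|u\|\ge p(\xi)\ge2$. For $y$ on the same branch, (i) follows from the convexity of $-\Phi$. Any other $y\in S$ has the form $te+\xi'e_{q'}$ with $q'\ne q$ or $\xi'=0$. Then $l=\|y-x\|\ge\max\{\xi,\xi',|t-q|\}$. Concavity of $\Phi$ gives
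$$f_i(y)-f_i(x)-\langle u,y-x\rangle\ge-l-p(\xi)l-sl\ge-3sl.$$
By the Claim, some $\sigma\in[s/2,s]$ has $\delta_6(\sigma)<\xi$. Hence $\omega(s,l)\ge\omega(\sigma,\xi)>6\sigma\ge3s$. This proves (i), and Proposition 2.1 gives (ii).

The functions agree on the branch $q=0$. Any two points of $S\cap U_\rho$ are joined in $S\cap U_{\max\{\rho,2\}}$ by a path of length at most $3$, and $f_i\le1$ on $S$. So they form a bad pair. □

For quadratic error terms the positive and negative results match exactly.

**Corollary 2.1.** *Let $r$ be positive, continuous and nondecreasing, and let $\omega(s,t)=r(s)t/2$. Consider the assertion that the conclusion of Theorem* 2.1(b) *holds with $V=U$ for every equi-connected, equi $\omega$-nice sequence satisfying its convergence and normalization hypotheses.*

(a) *The assertion is true in all finite-dimensional spaces if and only if $\int_1^\infty r(s)^{-1/2}ds=\infty$.*

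(b) *It is true in all Banach spaces, or equivalently in $\ell^2$, if and only if $\int_1^\infty s\,r(s)^{-1}ds=\infty$.*

*Proof.* Here $\beta_c=\min\{1,(2c/r)^{1/2}\}$, which is comparable to $r^{-1/2}$. Also $\delta_c(s)=\min\{1,2cs/r(s)\}$.

If $s<r(s)$ for all large $s$, then $\delta_c$ is comparable to $s/r(s)$. Otherwise there are arbitrarily large $s$ with $\sigma/r(\sigma)\ge1/2$ on $[s/2,s]$, and both functions have infinite integral. So for every $c$, $\delta_c$ is integrable exactly when $s/r(s)$ is. Apply Theorems 2.1 and 2.2. □

Because the chains are finite, they also apply when a graph is only approximated pointwise, as happens under Painlevé–Kuratowski convergence. Recall that $f_\nu$ *epi-converges to $f$ at $x$* if $\liminf f_\nu(z_\nu)\ge f(x)$ for all $z_\nu\to x$, and $\limsup f_\nu(z_\nu)\le f(x)$ for some $z_\nu\to x$.

**Theorem 2.3.** *Let $\{f_\nu\}$ be equi $\omega$-nice and $f$ be $\omega$-nice on $U$. Suppose each pair in $\operatorname{gph}\partial f$ is a norm limit of pairs in $\operatorname{gph}\partial f_\nu$. Suppose also that $f_\nu(x_\nu)\to f(\tilde x)$ for one such sequence $(x_\nu,u_\nu)\to(\tilde x,\tilde u)$.*

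(a) *Assume* (G2), *or assume* (G1) *and $\dim X<\infty$. If $\operatorname{epi}f$ is path connected, then $f_\nu$ epi-converges to $f$ at every point of $\operatorname{dom}f$.*

(b) *If $d$ is as in* (b3), *then $f_\nu$ epi-converges to $f$ at every point of $B(\tilde x,d/2)$.*

*Proof.* By (i), $f$ is bounded below on each $U_\rho$. Let $(y,v)\in\operatorname{gph}\partial f$, with $\|y-\tilde x\|\le d$ in case (b). This pair is joined to $(\tilde x,\tilde u)$ by chains of $f$ with arbitrarily small gap. In (b) this is Lemma 2.2. In (a), a path in $\operatorname{epi}f$ projects into some set $\{x\in U_\rho:f(x)\le\rho\}$, and we apply (2.1) and Proposition 2.2 along it as in Claim 3.

Approximate the finitely many pairs of such a chain and use (2.3). It follows that $f_\nu(y_\nu)\to f(y)$ whenever $\operatorname{gph}\partial f_\nu\ni(y_\nu,v_\nu)\to(y,v)$.

Let $x$ be a point of the asserted set. If $f(x)<\infty$, then (2.1) gives such points $y$ arbitrarily near $x$ with $f(y)\le f(x)$. A diagonal choice proves the upper inequality, which is trivial if $f(x)=\infty$. For any $z_\nu\to x$, (i) gives
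$$\liminf f_\nu(z_\nu)\ge f(y)+L(y,v;x).\tag{2.13}$$
It remains to show that the supremum of the right side is at least $f(x)$.

Take a closed ball $D$ about $x$ inside some $U_\rho$, of radius $d$ in case (b). The numbers $e(\tau)=\inf_D(f+\tau\|\cdot-x\|)$ are finite and increase to $f(x)$. Put $\tau_j=2^j$. Choose an Ekeland point $y_j$ of $f+\tau_j\|\cdot-x\|$ on $D$, with constant $1$, such that
$$f(y_j)+\tau_jt_j\le e(\tau_j)+2^{-j},\qquad t_j=\|y_j-x\|.$$
In (a), $t_j\to0$. In (b), $\limsup t_j\le\|x-\tilde x\|<d/2$. So for large $j$ the point $y_j$ is interior to $D$ and may be used in (2.13). By (ii), there is $v_j\in\partial f(y_j)$ with $\|v_j\|\le2\tau_j$ and
$$f(y_j)+L(y_j,v_j;x)\ge f(y_j)+(\tau_j-1)t_j-t_j\,\omega(2\tau_j,t_j).$$

In (b), the right side is at least $e(\tau_j/2)$ for large $j$, and we are done.

In (a), we have $\tau_jt_j/2\le e(\tau_j)-e(\tau_{j-1})+2^{-j}$, so $\sum\tau_jt_j<\infty$. By (G1), for each $c>0$ there are infinitely many $j$ with $t_j\le\beta_c(2\tau_j)$. For these $j$ the right side is at least $e(\tau_j-1)-c$. Let $j\to\infty$ and then $c\to0$. □

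We close with second-order differentiation. For $\bar v\in\partial f(\bar x)$ and $t>0$ put
$$k_t(\xi)=\frac{f(\bar x+t\xi)-f(\bar x)-t\langle\bar v,\xi\rangle}{t^2},\qquad\text{so that}\quad\operatorname{gph}\partial k_t=\frac{\operatorname{gph}\partial f-(\bar x,\bar v)}t.$$
We call $f$ *twice epi-differentiable in the Attouch–Wets sense* at $\bar x$ for $\bar v$ if $k_t$ converges on $X$ as $t\downarrow0$. The limit is written $\frac12f''_{\bar x,\bar v}$. We call $\partial f$ *proto-differentiable* there in the same sense if $\operatorname{gph}\partial k_t$ converges on $X$. The closed limit is the graph of $(\partial f)'_{\bar x,\bar v}$. In finite dimensions these are the usual notions.

The hypothesis below holds when $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$ with respect to Clarke subgradients.

**Theorem 2.4.** *Let $X$ be a Banach space and $\bar v\in\partial f(\bar x)$. Suppose there are $c,b>0$ such that*
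$$f(y)\ge f(x)+\langle v,y-x\rangle-c\|y-x\|^2$$
*whenever $x,y\in B(\bar x,b)$ and $v\in B(\bar v,b)$ is a Clarke subgradient at $x$. If $X$ is Asplund, Fréchet subgradients suffice.*

*Then, in the Attouch–Wets sense, $f$ is twice epi-differentiable at $\bar x$ for $\bar v$ if and only if $\partial f$ is proto-differentiable there. In that case*
$$\partial\big(\tfrac12f''_{\bar x,\bar v}\big)=(\partial f)'_{\bar x,\bar v}.$$

*Proof.* The function $k_t$ satisfies the same inequality for points and subgradients of norm less than $b/t$. By Proposition 2.1, for every $t_\nu\downarrow0$ the sequence $\{k_{t_\nu}\}$ is equi $\omega$-nice on $X$, with $\omega(s,l)=cl$. Moreover $k_t(0)=0$ and $0\in\partial k_t(0)$.

Any limit $k$ of $k_t$ is proper, since $k(0)\le0$ and $k\ge-c\|\cdot\|^2$. Theorem 2.1(a) therefore gives proto-differentiability and the formula.

Conversely, suppose the graphs converge. Condition (b3) holds at $\tilde x=0$ for every $d$. Hence $k_{t_\nu}$ converges on every ball about $0$, and so on $X$. Merging two sequences $t_\nu\downarrow0$ shows that the limit does not depend on the sequence. Thus $k_t$ converges as $t\downarrow0$. □
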